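# Physical-Support Resolution for Overcomplete Coherent Blocks: The Exact Collision Order under the Spark Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dictionary is learned from $N$ latent sparse mixtures, atoms that collide at scale $s$ are hard to locate. Peng showed that the relevant information is $Ns^6$ for $q$ linearly independent atoms in $\mathbb R^q$, and can fall to $Ns^{2m}$ for $m$ atoms that are only pairwise separated. Sparse coding usually operates between these cases: the atoms are overcomplete, but any $2r$ of them are independent.

We determine the worst case under this condition. The information is $Ns^{2k}$ and the minimax resolution is $s\wedge(\sqrt N s^{k-1})^{-1}$, where
$$k=3+\left\lfloor\frac{m-q}{r}\right\rfloor .$$
The cubic law therefore tolerates exactly $r-1$ additional atoms. For $r\ge2$ and signed test coefficients in a sufficiently wide range, even a noiseless test signal does not improve the resolution of its active rays. The same holds for every positive coefficient box when $r\nmid m-q$.

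The underlying result is a sharp theorem on recovering real point sets from their power sums. It is false over $\mathbb C$, and its extremal examples lie on real elliptic curves.

## 1. Introduction

The support of a sparse signal has physical meaning only to the extent that the atoms it names are known. Peng [14] made this quantitative for a dictionary learned from unlabeled Bernoulli–Gaussian mixtures and then applied to a replicated test signal. For a block of $q$ independent atoms in $\mathbb R^q$ at mutual distance of order $s$, the smallest honest confidence set for the active rays has diameter of order
$$s\wedge\frac1{\sqrt N\,s^2}\tag{1.1}$$
once the test data resolve the support. Two moments leave a simplex free to rotate, and the third fixes it.

Linear independence is more than the test problem needs. Signals with $r$ active atoms have unique $r$-sparse representations as soon as any $2r$ atoms are independent, which is the spark condition [5]. We ask how far (1.1) extends to a block of $m\ge q$ atoms that spans $\mathbb R^q$ and satisfies this condition. The answer is governed by
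$$k=3+\left\lfloor\frac{m-q}{r}\right\rfloor,\qquad R_N(s)=s\wedge\frac1{\sqrt N\,s^{k-1}}.\tag{1.2}$$
We call $k$ the *collision order*.

**Contributions.**

- **C1.** Every such block is stably determined by its power sums through degree $k$, among all real blocks of the same size. Degree $k-1$ is insufficient for every $(m,q,r)$.
- **C2.** One confidence correspondence is honest over all blocks, including degenerate ones, and has expected diameter $O(R_N(s))$ under the spark condition.
- **C3.** The rate $R_N(s)$ is minimax for the dictionary. Under the conditions of Theorem 6.4 it is also minimax for the physical support, however often the test signal is replicated.

An example and a comparison with earlier work come first. We then state the model, the procedure and the results. The appendices contain all proofs.

## 2. A thought experiment with seven atoms

Take seven coherent atoms in $\mathbb R^4$. Magnifying their transverse coordinates by $1/s$ gives seven points in $\mathbb R^3$. The training law sees their power sum of degree $a$ with strength $s^a$.

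| Assumption on the points | Degree needed | Training information |
|---|---|---|
| distinct | 7 | $Ns^{14}$ |
| also spanning ($r=1$) | 6 | $Ns^{12}$ |
| also no four coplanar ($r=2$) | 4 | $Ns^{8}$ |

A rotating heptagon attains the first row, and a rotating hexagonal pyramid attains the second.

The last row depends on the points being real. The rational function
$$\frac{\tau^5(2\tau^2-7\tau+7)}{7\tau^2-7\tau+2}=1+\frac{(\tau-1)^5(2\tau^2+3\tau+2)}{7\tau^2-7\tau+2}$$
has local degree five at $0,1,\infty$. Map its regular fibres into $\mathbb C^3$ by $\tau\mapsto(\tau,1/\tau,1/(\tau-1))$. Each image consists of seven points on a twisted cubic, so no four are coplanar. By the trace argument in S2, all these images have the same power sums through degree four. No criterion valid over $\mathbb C$ can therefore give the last row.

## 3. Related work and problem boundary

### 3.1 Simplex or separated blocks versus the spark condition

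The target, the retain-and-profile procedure and the idea of a compensated least-favourable pair come from [14]; see also [15]. Those papers treat $m=q$.

The closest later result is [16]. It gives the sharp order $m$ under pairwise separation alone, in a model that also has unknown gains and noise covariance. Its lower bound uses planar dictionaries. The order (1.2) is smaller than $m$ whenever $q\ge4$. Our Lemma A.1 uses high cumulants and Newton interpolation, as [16] does. Moment matching is the standard source of slow rates in mixture models [7, 19].

### 3.2 Free weights versus real equal weights

Power sums through degree $t$ form a symmetric tensor of order $t$. Kruskal's theorem [9, 17] certifies uniqueness when $t\ge(2m-1)/(2r-1)$, and Lovitz and Petrov [11] give criteria that also use the dimension of the span.

Li and Liu [10] proved a sharp bound for dependences among powers of linear forms, using the Kneser theorem of Mirandola and Zémor [12]; see also [20]. Step 2 of our proof adapts that argument. By itself it gives degree $3+\lfloor2(m-q)/(2r-1)\rfloor$.

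To reach (1.2), we show that any remaining counterexample lies on a rational normal curve, and then count real critical points. The first of these steps is modelled on Castelnuovo's lemma, used for tensors in [3], and on the Vosper theorem in [12]. We prove the version we need because our point sets may be nonreduced or in special position.

### 3.3 Moment matching versus compensated moment matching

Distinct sets with equal power sums are the subject of the multidimensional Prouhet–Tarry–Escott problem [2, 8, 13]. The trigonometric moment curve [6] and maps of bordered surfaces onto a disc [1] are classical. Elliptic normal curves are a known source of nonunique decompositions with free weights [4]. Our examples must have equal weights, be real, satisfy the spark condition, and preserve a sparse test mean.

## 4. Problem formulation and physical target

### 4.1 Training and test experiments

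Fix integers $m\ge q\ge3$ and $1\le r\le q/2$. Let $u\in\mathbb R^q$ and $e_1\in U=u^\perp$ be unit vectors, and put $d(z)=(u+z)/\|u+z\|$ for $z\in U$. For $0<s\le s_0\le1/4$, the dictionary consists of $m$ children and an anchor:
$$d_j=d(sx_j),\quad\|x_j\|\le1\quad(1\le j\le m),\qquad d_0=d(z_0),\quad\|z_0-e_1\|\le s.$$
This chart differs from that of [14] by $O(s^3)$ on the block. It turns linear dependence of atoms into affine dependence of the points $x_j$.

The training data are
$$Y_i=\sum_{j=0}^mI_{ij}G_{ij}d_j+\xi_i,\qquad i=1,\dots,N,$$
with independent $I_{ij}\sim\mathrm{Bernoulli}(p)$, $G_{ij}\sim\mathcal N(0,1)$ and $\xi_i\sim\mathcal N(0,\nu I_q)$. The unknown $p$ and $\nu$ lie in fixed compact intervals in $(0,1/2)$ and $(0,\infty)$. Write $\theta$ for the training parameter.

Independently, we observe $Z_1,\dots,Z_T$ i.i.d. $\mathcal N(\mu,\sigma^2I_q)$, with $0<\sigma_-\le\sigma\le\sigma_+$. On the coherent sheet,
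$$\mu=\sum_{j\in S}\beta_jd_j,\qquad S\subset\{1,\dots,m\},\quad|S|=r,\quad\beta_j\in\mathcal B.$$
For fixed $0<\beta_-<\beta_+$, the set $\mathcal B$ is either the *positive box* $[\beta_-,\beta_+]$ or the *signed box* $\{\beta:\beta_-\le|\beta|\le\beta_+\}$. On the anchor sheet, $\mu=\beta_0d_0$ with $0<\gamma_-\le\beta_0\le\gamma_+$. Call the resulting class $\mathfrak P(s)$.

### 4.2 The spark shell

Call $X=(x_1,\dots,x_m)$ *admissible* if it affinely spans $U$ and any $2r$ of its points are affinely independent. For $\kappa>0$, let $\mathcal X_\kappa$ be the compact set of $X$ with $\max_j\|x_j\|\le1$ such that:

- the matrix $[u+x_1,\dots,u+x_m]$ has $q$th singular value at least $\kappa$;
- each of its $2r$-column submatrices has $2r$th singular value at least $\kappa$.

Let $\mathfrak P_\kappa(s)$ be the part of $\mathfrak P(s)$ with $X\in\mathcal X_\kappa$.

### 4.3 Target and risks

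The target $\vartheta$ is the set of active rays, marked by its sheet. Rays are compared by $d_{\rm pr}(d,d')=\{1-(d^\top d')^2\}^{1/2}$. For a set of targets, $\operatorname{diam}_{\rm pr}$ is the largest Hausdorff distance between two of their ray sets.

Fix $\alpha_D,\alpha_T>0$ with $\alpha=1-(1-\alpha_D)(1-\alpha_T)<1/2$. Define
$$\mathcal R_{N,T}(s)=\inf_{\widehat C}\ \sup_{\mathfrak P_\kappa(s)}\mathbb E\operatorname{diam}_{\rm pr}\widehat C,$$
where $\widehat C$ ranges over random compact sets with coverage at least $1-\alpha$ on $\mathfrak P_\kappa(s)$. Let $\mathcal E_N(s)$ be the minimax risk, on the same class, of estimating the children from the training data under the loss $\min_\pi\max_jd_{\rm pr}(\widehat d_j,d_{\pi(j)})$.

Constants may depend on all fixed quantities, but not on $N,T,s$. The radius $s_0$ is a sufficiently small constant.

## 5. An honest confidence construction

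Let $\Psi(y)$ list the monomials of degree at most $2M$, where $M$ is the constant in Lemma A.1. Let $C_\Psi^2$ bound $\mathbb E_\theta\|\Psi(Y)\|^2$ on $\mathfrak P(s_0)$. With bars denoting sample means, retain every parameter in $\mathfrak P(s)$ for which
$$\|\overline\Psi-\mathbb E_\theta\Psi\|\le\epsilon_N:=\frac{C_\Psi}{\sqrt{\alpha_DN}},\qquad
\|\overline Z-\mu\|\le\tau_T:=\sigma_+\sqrt{\frac{\chi^2_{q,1-\alpha_T}}T}.\tag{5.1}$$
Report the set $\widehat{\mathfrak C}$ of retained targets, or a fixed singleton if nothing is retained.

This is the procedure of [14] with more moments and with no rank or separation constraint on the candidates.

## 6. Main results

### 6.1 The collision order

Write $B_a(X)=\sum_jx_j^{\otimes a}$.

**Theorem 6.1 (Exact collision order).**

(i) For every $X\in\mathcal X_\kappa$ and every $X'\in U^m$,
$$\min_\pi\max_j\|x_j-x'_{\pi(j)}\|\le C\max_{1\le a\le k}\|B_a(X)-B_a(X')\|.$$

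(ii) There is a nonconstant smooth path of admissible configurations along which $B_1,\dots,B_{k-1}$ are constant.

**Corollary 6.2 (Real Prouhet–Tarry–Escott sets in general position).** Let $d,t\ge2$. Consider finite sets that affinely span $\mathbb R^d$, have no $d+1$ points on a hyperplane, and share all power sums of degrees $0,\dots,t$ with a different real multiset. The smallest such set has $dt/2+1$ points if $d$ is even, and $(d+1)t/2$ points if $d$ is odd.

**What this gives.** The condition that makes test supports identifiable also limits cancellation in the training law. Hiding one more moment requires exactly $r$ more atoms.

### 6.2 One correspondence for all blocks

**Theorem 6.3 (Honesty and diameter).** The set $\widehat{\mathfrak C}$ is a random compact set. Uniformly on $\mathfrak P(s)$,
$$\mathbb P\big[\mathbb P\{\vartheta\in\widehat{\mathfrak C}\mid Y_1,\dots,Y_N\}\ge1-\alpha_T\big]\ge1-\alpha_D.$$
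For each $\kappa>0$ there is $C_S\ge1$ such that, whenever $Ts^2\ge C_S$,
$$\sup_{\mathfrak P_\kappa(s)}\mathbb E\operatorname{diam}_{\rm pr}\widehat{\mathfrak C}\le CR_N(s).$$
If the candidates range over $\mathfrak P(s_0)$ instead, both conclusions hold with $(\sqrt Ns^{k-1})^{-1}$ in place of $R_N(s)$.

**What this gives.** Coverage does not require the spark condition. Once $Ns^{2k}\ge1$, attaining the rate does not require knowledge of $s$.

### 6.3 The order cannot be improved

**Theorem 6.4 (Minimax resolution).** Fix a sufficiently small $\kappa>0$. Let $N\ge1$, $s\le s_0$ and $Ts^2\ge C_S$. Then
$$\mathcal E_N(s)\asymp R_N(s),\qquad
\frac{cs}{\sqrt{Ns^{2k}+Ts^2}}\le\mathcal R_{N,T}(s)\le CR_N(s).\tag{6.1}$$
In particular, $\mathcal R_{N,T}(s)\asymp R_N(s)$ when $Ts^2\lesssim1+Ns^{2k}$.

Moreover, $\mathcal R_{N,T}(s)\asymp R_N(s)$ for **all** $T\ge C_S/s^2$ if either of the following holds:

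(a) $r$ does not divide $m-q$;

(b) $r\ge2$, the box is signed, and $\beta_+/\beta_-$ exceeds a constant depending only on $(m,q,r)$.

In these two cases the lower bound holds even if $\mu$ is observed exactly.

**What this gives.** The cubic training rate (1.1) holds uniformly under the spark condition if and only if $m<q+r$. Each further group of $r$ atoms multiplies the required training size by $s^{-2}$.

## 7. Why the rates arise

### 7.1 Why power sums set the scale

The training density is symmetric in the children. Its Taylor polynomial of degree $t$ therefore depends only on $B_1,\dots,B_t$. A motion of size $h$ that preserves these sums moves rays by $sh$, at a Kullback–Leibler cost of at most $CNs^{2t+2}h^2$.

### 7.2 Why each degree costs $r$ atoms

Suppose $n$ moving points span $e$ affine dimensions and hide degree $t\ge3$. A Kneser inequality gives $n-e-1\ge(t-2)e/2$, and the spark condition gives $e\ge2r-1$. This proves the claim unless $e=2r-1$.

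In that case a counterexample must lie on a rational normal curve of odd degree. Such a curve has a real point at infinity. This point forces extra real critical points of an associated rational function, and hence extra atoms.

### 7.3 Why test data need not help

On an elliptic normal curve of degree $2r$, any $2r$ points are dependent exactly when they satisfy one equation in the group law. We arrange that the $r$ active points before and after the motion satisfy this equation, while no $2r$ points of a single configuration do. The two dictionaries then explain the same test mean with different rays.

## 8. Discussion

The number of redundant atoms and the sparsity level together determine the worst-case cost of a collision.

**Scope.** The dimensions are fixed, the atoms have unit norm, and the constants come partly from compactness. We make no computational claim. Individual blocks can be easier than the worst case.

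**The remaining test-side case.** For $r=1$, the test ball alone locates the ray within $O(T^{-1/2})$, so the lower bound in (6.1) is the exact rate. For $r\ge2$ dividing $m-q$, with a positive or narrow signed box, our bounds on $\mathcal R_{N,T}$ do not match when $Ts^2\gg1+Ns^{2k}$. The case $m=q$ is treated in [14]; we leave $m>q$ open. This does not affect Theorem 6.1 or the rate of $\mathcal E_N$.

## Appendix A. Complete proofs of the main results

### A.1 Proof of Theorem 6.1 and Corollary 6.2

If $\max_j\|x_j'\|\ge2\sqrt m$, part (i) follows by comparing the traces of $B_2$. So suppose (i) fails along a sequence with $X'$ bounded. Label each pair optimally and pass to a convergent subsequence.

The two limits have equal power sums through degree $k$. Since $r(k-2)>m-q$, Proposition S1 in form (F) shows that they coincide. The normalized differences $(X'-X)/\|X'-X\|$ then have a nonzero limit point annihilated by the differentials of $B_1,\dots,B_k$. This contradicts Proposition S1 in form (T). Part (ii) is contained in Proposition S2.

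For the corollary, take $q=d+1$ and $r=\lceil d/2\rceil$. Proposition S1 gives $m\ge q+r(t-2)$, and this is trivial when $t=2$. Equality is attained by the trigonometric family of S2 for even $d$ and by the elliptic family for odd $d$. ∎

### A.2 Proof of Theorem 6.3

**Lemma A.1.** There is a fixed $M$ such that any two training parameters in $\mathfrak P(s_0)$, with children $d(z_j)$ and $d(z_j')$, satisfy
$$\|z_0-z_0'\|+\max_{a\le k}\Big\|\sum_{j=1}^m\big(z_j^{\otimes a}-z_j'^{\otimes a}\big)\Big\|\le C\delta,\qquad\delta=\|\mathbb E_\theta\Psi-\mathbb E_{\theta'}\Psi\|.$$

*Proof.* For $l\ge2$, the cumulant tensor of order $2l$ is $c_l(p)\Sigma_{2l}$. Here $\Sigma_{2l}=\sum_{j=0}^md_j^{\otimes2l}$, and the polynomial $c_l(p)$ is the corresponding cumulant of one code entry. Cumulants are Lipschitz functions of bounded moments. The double trace at $l=2$ equals $3(m+1)p(1-p)$, so $|p-p'|\le C\delta$. Hence
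$$|c_l(p)|\,\|\Sigma_{2l}-\Sigma_{2l}'\|\le C\delta\qquad(2\le l\le M).$$

The function $\log(1-p+pe^{-y^2/2})$ is real-analytic, bounded and nonconstant, so it is not a polynomial. Thus for each $p$, infinitely many $c_l(p)$ are nonzero. Put $l_0=2q(m+1)$. By compactness, we can choose $M$ so that $\max_{l_0\le l\le M}|c_l(p)|\ge c$ for all allowed $p$. Taking traces gives
$$\Big|\sum_{j=0}^m\{Q(d_j)-Q(d_j')\}\Big|\le C\delta\tag{A.1}$$
for every even polynomial $Q$ of degree at most $2l_0$ with bounded coefficients.

Now fix a smooth even function $g$ on $\mathbb R^q$. Apply Newton interpolation in each coordinate, with nodes at the coordinates of the points $\pm d_j,\pm d_j'$. The interpolant agrees with $g$ at these points and has degree at most $2l_0$. Its coefficients are uniformly bounded, because divided differences are bounded by derivatives of $g$. Its even part also interpolates $g$, so (A.1) holds for $g$.

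Finally, take $g$ equal to a monomial in $z$ on one of the disjoint caps $\{\pm d(z):\|z\|\le1/4\}$ and $\{\pm d(z):\|z-e_1\|\le1/4\}$, and equal to zero on the other. ∎

**Coverage.** The constraints (5.1) are closed jointly in the data and the compact parameter. The retained set is therefore upper semicontinuous on the closed event where it is nonempty, and $\widehat{\mathfrak C}$ is Borel. By Chebyshev's inequality, the truth satisfies the first constraint with probability at least $1-\alpha_D$. Independently, it satisfies the second with probability at least $1-\alpha_T$.

**Diameter.** Let the truth lie in $\mathfrak P_\kappa(s)$, and put $\delta=\epsilon_N+\|\overline\Psi-\mathbb E_\theta\Psi\|$. Then $\mathbb E\delta\le CN^{-1/2}$. Apply Lemma A.1 and Theorem 6.1(i) with $x_j'=z_j'/s$. After relabelling, every retained dictionary is within $\rho=C\delta s^{1-k}$ of the truth, atom by atom.

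Two retained means differ by at most $2\tau_T$. Choose $C_S$ so that $2\tau_T<\min(\kappa\beta_-s,\gamma_-)/4$. The $e_1$ coordinate of a mean is at most $r\beta_+s_0$ on the coherent sheet and at least $\gamma_-/3$ on the anchor sheet. For small $s_0$, the two sheets therefore cannot both survive.

Two anchor targets, or two coherent targets with the same relabelled support, are within $C\rho$. For any $b\in\mathbb R^m$ with at most $2r$ nonzero entries, the true dictionary satisfies
$$\Big\|\sum_jb_jd_j\Big\|\ge s\,\Big\|\sum_j\frac{b_j(u+x_j)}{\|u+sx_j\|}\Big\|\ge\frac{\kappa s}2\|b\|.$$
If two retained supports differ, it follows that $\kappa\beta_-s/2\le2\tau_T+C\rho$. Then $s\le C\rho$, and these targets too are within $C(s+\rho)\le C\rho$.

Thus the diameter is always at most $C\rho$. It is also at most $Cs$ when the candidates lie in $\mathfrak P(s)$. Taking expectations completes the proof. ∎

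### A.3 Proof of Theorem 6.4

Theorem 6.3 bounds $\mathcal R_{N,T}$ from above. The same atomwise estimate, applied to a measurable minimizer of $\|\overline\Psi-\mathbb E_\theta\Psi\|$, bounds $\mathcal E_N$.

For the lower bounds, fix $p,\nu,\sigma$, the anchor and $S=\{1,\dots,r\}$. Take $X^\pm=X_h(\pm h)$ from Proposition S2. For small $\kappa$ and $h$, both lie in $\mathcal X_\kappa$. The points of $X_0(0)$ are distinct and the first has nonzero velocity. Hence the two dictionaries, and also the two targets, are at distance at least $csh$.

Let $f(z;y)$ be the training density when the children have coordinates $z=(z_1,\dots,z_m)$. Permutation-invariant polynomials in these vectors are generated by power sums [18]. The Taylor polynomial of $f$ of degree $k-1$ at $z=0$ therefore takes the same value at $sX^+$ and $sX^-$. Bounding the derivative of the remainder gives
$$|f(sX^+;y)-f(sX^-;y)|\le Cs^kh\sup_{\max_j\|z_j\|\le s}\|D_z^kf(z;y)\|.$$

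On this set, the covariance of each Gaussian component is at least $\nu I_q$ and within $Cs$ of its value at $z=0$. Estimating each component and summing yields
$$\|D_z^kf(z;y)\|\le C(1+\|y\|)^{2k}e^{Cs\|y\|^2}f(0;y),\qquad f(z;y)\ge ce^{-Cs\|y\|^2}f(0;y).$$
For small $s_0$, the $\chi^2$ divergence is therefore at most $Cs^{2k}h^2$. The training Kullback–Leibler divergence is at most $CNs^{2k}h^2$.

With the same coefficients at both parameters, the test divergence is at most $CTs^2h^2$. Under (a) or (b), use instead the coefficients $\beta_j^\pm=w_j^\pm\|u+sx_j^\pm\|$ from (S2.1). They belong to $\mathcal B$ for small $s_0$, and they make the two test means identical.

Under either parameter, an honest set contains both targets with probability at least $1-2\alpha-\mathrm{TV}$. By Pinsker's inequality, $h=c(Ns^{2k}+Ts^2)^{-1/2}$ gives the lower bound in (6.1). When the test means agree, $h=c(1+Ns^{2k})^{-1/2}$ gives $cR_N(s)$. With the latter $h$, Le Cam's two-point bound gives $\mathcal E_N\ge cR_N(s)$ in all cases. ∎

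## Technical detail S1: rigidity of real power sums

Let $\mathcal P_t$ denote the polynomials on $U$ of degree at most $t$.

**Proposition S1.** Let $X$ be admissible and $t\ge3$. Suppose that $\mathcal P_t$ is annihilated by a nonzero functional of one of the forms
$$\text{(F)}\quad\lambda(P)=\sum_{j=1}^m\{P(x_j)-P(x_j')\},\qquad
\text{(T)}\quad\lambda(P)=\sum_{j=1}^m\langle v_j,\nabla P(x_j)\rangle,$$
with $x_j',v_j\in U$. Then $m-q\ge r(t-2)$.

*Proof.*

**Step 1: reduction.** Collect the terms of $\lambda$ at each point. Then pass to a minimal nonempty set $\Gamma$ of points whose nonzero terms still annihilate $\mathcal P_t$, and call their sum $\lambda$.

In case (T), put $X_0=\Gamma$. In case (F), let $X_0\subset X$ be the points of $\Gamma$ with positive weight. Their weights equal $1$. The other weights are negative integers with sum $-|X_0|$.

Put $n=|X_0|$ and $e=\dim\operatorname{aff}X_0$. Affine dependences of $X_0$ are also dependences of $X$, so $n-e-1\le m-q$. It suffices to prove
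$$n-e-1\ge r(t-2).\tag{S1.1}$$

Let $A=\mathbb R^\Gamma$ in case (F), and $A=(\mathbb R[\epsilon]/\epsilon^2)^\Gamma$ in case (T). Polynomials map onto the algebra $A$ by evaluation, where in case (T) the component at $x_j$ is $P(x_j)+\epsilon\langle v_j,\nabla P(x_j)\rangle$. Let $V_a$ be the image of $\mathcal P_a$, and put $H(a)=\dim V_a$. Products of subspaces below denote spans of products.

The pairing $\lambda(fg)$ on $A$ is nondegenerate, so
$$H(a)+H(b)\le\dim A\le2n\qquad(a+b\le t).\tag{S1.2}$$

Call $V_a$ *faithful* if its elements are determined by their values on $X_0$. In case (F), $V_a$ is faithful whenever $2a\le t$. Indeed, if $f\in V_a$ vanishes on $X_0$, then $\lambda(f^2)=0$ forces $f=0$.

In case (T), suppose that a nonzero $c\in V_1$ has zero values on $X_0$. Then $\omega(P)=\lambda(cP)$ is a nonzero signed measure on $X_0$ annihilating $\mathcal P_{t-1}$. Products of affine functions show that any set of at most $a(2r-1)+1$ points of $X$ admits interpolation in degree $a$. So $\omega$ has more than $(t-1)(2r-1)+1$ support points. The measures $P\omega$, for $P\in\mathcal P_{t-2}$, then span at least $(t-2)(2r-1)+1$ dimensions. They are all affine dependences, and (S1.1) follows.

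We may therefore assume that $V_1$ is faithful. Then $H(1)=e+1$, and $\Gamma$ and its attached vectors lie in $\operatorname{aff}X_0$. We work in this affine space from now on.

**Step 2: a Kneser inequality.** If $V_b$ is faithful and $1\le b\le a\le t$, then
$$H(a)\ge H(a-b)+H(b)-1.\tag{S1.3}$$

Suppose not, and fix a unit $c\in V_b$. Consider pairs of subspaces $(B,F)$ of $A$ such that
$$1\in B\subset c^{-1}V_b,\quad cV_{a-b}\subset F,\quad BF\subset V_a,\quad\dim B+\dim F=H(b)+H(a-b).$$
One such pair is $(c^{-1}V_b,cV_{a-b})$. Choose a pair with $\dim B$ minimal.

For any unit $f\in F$, the pair $(B\cap f^{-1}F,\,F+fB)$ also qualifies. Minimality gives $fB\subset F$. Since $F$ contains the unit $c$, its units span it, and so $BF\subset F$.

Because $F\subset V_a$ and (S1.3) fails, $B$ contains a nonscalar element. By faithfulness, this element takes at least two values on $X_0$. Some polynomial in it is therefore an idempotent $\varepsilon\ne0,1$, and $\varepsilon cV_{a-b}\subset F\subset V_a$.

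There are finitely many idempotents. The corresponding subspaces $\{c\in V_b:\varepsilon cV_{a-b}\subset V_a\}$ cover the nonempty open set of units in $V_b$, so one of them equals $V_b$. For this idempotent, $\varepsilon V_a\subset V_a$, and hence $\varepsilon V_t\subset V_t$. Then $\lambda(\varepsilon\,\cdot)$ annihilates $\mathcal P_t$, contrary to the minimality of $\Gamma$. This proves (S1.3).

Taking $b=1$ repeatedly gives
$$2n\ge\dim A\ge H(t)+1\ge te+2.$$
In particular $A\ne\mathbb R$, so $e\ge1$ and $n-e-1\ge(t-2)e/2>0$. Thus $X_0$ is affinely dependent, and admissibility gives $e\ge2r-1$. If $e\ge2r$, we have (S1.1).

It remains to prove $n\ge rt$ when $e=2r-1$. In this case any $e+1$ points of $X_0$ are affinely independent.

If $H(a)\ge H(a-1)+e+1$ for all $2\le a\le t/2$, then (S1.2) and (S1.3) give
$$2n\ge H(\lfloor t/2\rfloor)+H(\lceil t/2\rceil)\ge t(e+1)-1=2rt-1,$$
which suffices. Otherwise, let $a\in[2,t/2]$ be least with $H(a)=H(a-1)+e$. Put $W=V_{a-1}$ and $\ell=\dim W$. Now $t\ge4$, so $\dim A\ge4e+2$ and $n\ge2e+1$.

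Steps 3 and 4 show that $\Gamma$ lies on a real rational normal curve, tangent to the attached vectors in case (T). This is immediate for $e=1$, so those steps assume $e\ge3$.

**Step 3: no nonzero element of $W$ is supported in a hyperplane.**

In case (T), the support of such an element $w$ has at most $e$ points, and these are affinely independent. Multiplying squared barycentric coordinates by affine functions shows that $V_3$ maps onto the factor of $A$ at these points. Since $wV_3\subset V_{a+2}\subset V_t$, nondegeneracy gives $w=0$.

In case (F), $V_a$ is faithful. It suffices to show that every nonzero element of $W$ is nonzero at more than $e$ points of $X_0$. For $a=2$, this follows from $n\ge2e+1$.

Let $a>2$. We first show that $n\ge\ell+e+1$. Otherwise faithfulness gives $n=H(a)=\ell+e$, and (S1.2) gives $H(a+1)\le\ell+2e$. Then (S1.3) with $b=2$ yields $H(2)\le2e+1$, contrary to the minimality of $a$.

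Suppose that $0\ne w\in W$ has smallest support $K_0$ in $X_0$, and that $|K_0|\le e$. If $K_0=\{x\}$, faithfulness gives $cw=0$ for every affine $c$ vanishing at $x$. Then $w$ vanishes on $\Gamma\setminus\{x\}$, so $\lambda(w)\ne0$, which is impossible. Hence $|K_0|\ge2$.

By minimality of $K_0$, the restriction of $W$ to $X_0\setminus K_0$ has dimension $\ell-1$. Choose a set $K_1\subset X_0\setminus K_0$ of $\ell-1$ points on which $W$ interpolates. Choose a further disjoint set $K_2\subset X_0$ of size $e+2-|K_0|\le e$. Then:

- $wV_1$ gives every function on $X_0$ supported in $K_0$;
- for $x\in K_1$, a product from $WV_1$ is nonzero at $x$ and vanishes on the rest of $K_1\cup K_2$;
- $V_1$ interpolates on $K_2$.

So $V_a$ interpolates on all $\ell+e+1$ points of $K_0\cup K_1\cup K_2$. This contradicts $H(a)=\ell+e$.

**Step 4: the rational normal curve.** Choose $J\subset X_0$ with $|J|=e-1$. Let $c_0,c_1$ be a basis of the affine functions vanishing on $J$, and let $\Lambda$ be their common zero set in $\Gamma$. Choose $c_0$ to have no other zero in $\Gamma$.

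Let $A'$ be the factor of $A$ on $\Gamma\setminus\Lambda$. Put $\phi=c_1/c_0\in A'$, and let $W'$ be the image of $W$. By Step 3, $\dim W'=\ell$. Also, $W'$ contains no nonzero $\phi$-invariant subspace. Such a subspace would contain an eigenvector with a real eigenvalue $\tau$, whose lift to $W$ is supported in the hyperplane $c_1=\tau c_0$. Hence $\dim(W'+\phi W')\ge\ell+1$.

On the other hand, the elements of $c_0W+c_1W\subset V_a$ have zero values on $\Lambda$. The points of $J$ impose $e-1$ independent conditions on $V_a$. Any further point of $\operatorname{aff}J$ imposes another: some barycentric coordinate $c$ of $J$ has $c(c-1)\ne0$ there. Since $H(a)=\ell+e$, we conclude that
$$\Lambda=J,\qquad\dim(W'+\phi W')=\ell+1.$$

The spaces $\{f:f,\phi f,\dots,\phi^if\in W'\}$ therefore lose at most one dimension as $i$ increases by one. Choose a nonzero $f$ in the space with $i=\ell-1$. Its $\ell$ successive multiples are independent, because there is no invariant subspace. Thus
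$$W'=f\,\mathbb R[\phi]_{<\ell}.$$
Since $1\in W'$, the element $f$ is a unit with inverse in $\mathbb R[\phi]$, so $f\in\mathbb R[\phi]$. Since $W'$ generates $A'$, we get $A'=\mathbb R[\phi]$. By (S1.2),
$$\dim A'\ge2H(a)-2(e-1)=2\ell+2.$$
In particular, polynomials of degree at most $2\ell-2$ embed in $A'$.

Write the image of $V_1$ as $fg(\phi)\mathcal V(\phi)$. Here $g$ is a polynomial, and $\mathcal V$ is an $(e+1)$-dimensional space of polynomials with no common factor and maximal degree $\delta<\ell$. The element $g(\phi)$ is a unit because $1\in V_1$.

Choose coprime $F,G\in\mathcal V$ with $\deg F=\delta$. The space $F\mathbb R[\tau]_{<\ell}+G\mathbb R[\tau]_{<\ell}$ has dimension $2\ell-(\ell-\delta)=\ell+\delta$. After multiplication by $f^2g(\phi)$, it embeds in the image of $V_a$. Hence $\delta\le e$, and so $\mathcal V=\mathbb R[\tau]_{\le e}$.

This says that $\Gamma\setminus J$, with its attached vectors, lies on a real rational normal curve $\mathcal C_J$ with parameter $\phi$.

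Suppose that $J$ and $J'$ differ in one point. The factor of $A$ outside $J\cup J'$ has dimension at least $2e+2$. A quadric pulls back to degree at most $2e$ on either curve, so it is zero in this factor exactly when it contains that curve. Rational normal curves are cut out by quadrics, so $\mathcal C_J=\mathcal C_{J'}$. All the curves therefore coincide. Every point of $\Gamma$ is omitted by some $J$, which proves the claim.

**Step 5: counting real critical points.** Choose a real parameter $\tau$ on the curve so that $\tau=\infty$ is an affine point outside $\Gamma$. Affine functions become $P(\tau)/b(\tau)$ with $\deg P\le e$, for a fixed real polynomial $b$ of degree $e$. Hence $\lambda$ annihilates $P/b^t$ whenever $\deg P\le te$.

Let $\tau_1,\dots,\tau_n$ be the parameters of $X_0$. In case (F), let $\tau_1',\dots,\tau_n'$ list those of the negative points, with multiplicity. In case (T), let $\eta_j\ne0$ be the velocities in the parameter. Define
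$$\text{(F)}\quad\psi(\zeta)=\prod_j\frac{\zeta-\tau_j'}{\zeta-\tau_j},\qquad
\text{(T)}\quad\psi(\zeta)=\sum_j\frac{\eta_j}{\zeta-\tau_j}.$$
In both cases $\psi$ is a real rational function of degree $n$ with $n$ simple real poles.

Applying $\lambda$ to $\tau\mapsto(\zeta-\tau)^{-1}$ gives $-\psi'/\psi$ in case (F) and $-\psi'$ in case (T). If $\zeta_0$ is a root of $b$ of multiplicity $i$, then $\lambda$ annihilates $(\zeta_0-\tau)^{-l}$ for $1\le l\le ti$. So $\psi'$ vanishes there to order at least $ti$. The roots of $b$ thus account for at least $te$ of the $2n-2$ critical points of $\psi$ on the Riemann sphere, counted with multiplicity.

Since $e$ is odd, $b$ has a real root. Let $y_-$ and $y_+$ be the least and greatest values of $\psi$ at the real roots of $b$.

For large $|y|$, the equation $\psi=y$ has $n$ solutions on $\mathbb{RP}^1$. For $y$ just above $y_+$ it has at most $n-t+1$. Indeed, at least $t+1$ complex solutions lie near one real root of $b$, and at most two of these are real.

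The count changes only at values of real critical points, and by at most two for each such point. Hence at least $(t-1)/2$ real critical points have value above $y_+$. Likewise, at least $(t-1)/2$ have value below $y_-$. None of them is a root of $b$. Therefore
$$2n-2\ge te+t-1=2rt-1,$$
which gives $n\ge rt$ and completes the proof. ∎

## Technical detail S2: moment-preserving and compensated families

**Proposition S2.** There is a smooth family $X_h(v)\in U^m$, defined near $(h,v)=(0,0)$, with the following properties.

1. $X_0(0)$ is admissible, and its points lie in the open unit ball.
2. The power sums $B_1,\dots,B_{k-1}$ of $X_h(v)$ do not depend on $v$.
3. The first point has nonzero $v$-derivative at $(0,0)$.

Under condition (a) or (b) of Theorem 6.4, the family can be chosen so that, for small $h>0$, the configurations $X^\pm=X_h(\pm h)$ satisfy
$$\sum_{j\le r}w_j^+(u+x_j^+)=\sum_{j\le r}w_j^-(u+x_j^-),\tag{S2.1}$$
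with all $w_j^\pm$ in a fixed compact subset of the interior of $\mathcal B$.

*Proof.* Put $t=k-1\ge2$, so that $r(t-2)\le m-q$.

It suffices to construct $n$ moving points spanning $\mathbb R^e$, with any $2r$ of them affinely independent, $e\le q-1$, and $n-e-1\le m-q$. We can then embed them in $U$, add $m-n\ge q-1-e$ generic fixed points, and rescale.

**The trigonometric family.** Let $n=rt+1$, $\theta_j=2\pi j/n$, and
$$\gamma(\theta)=(\cos\theta,\sin\theta,\dots,\cos r\theta,\sin r\theta).$$
A polynomial of degree $t$ restricts to a trigonometric polynomial of degree less than $n$. Its sum over the points $\gamma(\theta_j+v)$ is therefore independent of $v$. Any $2r+1$ of these points are affinely independent. For $r=1$, this proves the proposition.

**Compensation under (a).** Here $r\ge2$ and $r(t-2)+1\le m-q$. For $w\in(\beta_-,\beta_+)^r$, put
$$\omega_h=\sum_{j\le r}w_j\frac{\gamma(\theta_j+h)-\gamma(\theta_j-h)}{2h},\qquad\omega_0=\sum_{j\le r}w_j\gamma'(\theta_j).$$
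Project the trigonometric family along $\omega_h$ onto $\omega_0^\perp\cong\mathbb R^{2r-1}$. The power sums remain constant in $v$, and (S2.1) holds with $w^\pm=w$. By Hermite interpolation, $\gamma'(\theta_1),\dots,\gamma'(\theta_r)$ are independent. So $\omega_0\ne0$, and the first projected velocity is nonzero.

For a set $K$ of $2r$ indices, the hyperplane through the corresponding points is defined by $Q_K(\theta)=\prod_{j\in K}\sin\{(\theta-\theta_j)/2\}$. Their projections at $h=v=0$ are independent exactly when
$$\sum_{j\le r}w_jQ_K'(\theta_j)\ne0.$$
The derivative $Q_K'$ has exactly one zero in each open arc between consecutive zeros of $Q_K$, and no others. It cannot vanish at both adjacent grid points $\theta_1$ and $\theta_2$. A generic $w$ therefore works for every $K$. Finally, $n-2r=r(t-2)+1\le m-q$.

**The elliptic family.** Let $r\ge2$ and $n=rt$. We construct $n$ points in $\mathbb R^{2r-1}$. This family does not depend on $h$ and covers all remaining cases.

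Write $n=n_0+n_1$ with $n_0\in\{1,2\}$ and $n_1$ odd. Then $n_0<r$, since $n_0=2$ forces $r$ to be odd. Define
$$L(z)=\sum_{i=0}^t\binom ti\frac{z^{ri-n_0}}{ri-n_0},\qquad L'(z)=\frac{(1+z^r)^t}{z^{n_0+1}}.$$
Let $R_0$ exceed the moduli of the finite critical values. The set $\{|L|>R_0\}$ consists of two discs, around $\infty$ and $0$. They have conformal coordinates $L^{1/n_1}$ and $(-L)^{-1/n_0}$, which we take positive on the positive real axis.

For $R>R_0$, the set $\{|L|\le R\}$ is therefore an annulus. Map it conformally onto $\{\varrho\le|\zeta|\le1\}$, sending the positive real point of the outer boundary to $1$. This map commutes with conjugation. By Schwarz reflection, $\psi=L/R$ extends to a meromorphic function of degree $n$ on the elliptic curve
$$E=\mathbb C^*/\varrho^{2\mathbb Z}.$$
It has local degree $t+1$ at the $r$ points coming from $z^r=-1$, and at their mirror images under $\zeta\mapsto1/\bar\zeta$. Let $\mathcal D$ be this set of $2r$ points. By conjugation symmetry, their product is $1$.

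By Riemann–Roch, the functions on $E$ with at most simple poles on $\mathcal D$ form a space of dimension $2r$. It has a basis $1,g_1,\dots,g_{2r-1}$ that is real on both boundary circles. Put $\gamma=(g_1,\dots,g_{2r-1})$. Riemann–Roch and Abel's theorem give two facts about effective divisors on these circles:

- **(E1)** A divisor of degree at most $2r-1$ imposes independent conditions on this space. In particular, $\gamma$ is an immersion.
- **(E2)** A divisor of degree $2r$ imposes dependent conditions exactly when the product of its points lies in $\varrho^{2\mathbb Z}$.

Our configurations are $\gamma(\psi^{-1}(e^{i\phi}))$. Each fibre has $n_1$ points on the outer circle and $n_0$ on the inner circle, all moving with nonzero velocity in $\phi$.

*The power sums are constant.* For $\deg P\le t$, consider the trace
$$y\longmapsto\sum_{\psi(\zeta)=y}P(\gamma(\zeta)).$$
It is holomorphic on the sphere away from the critical values. Near a critical value $y_0$ it is $O(|y-y_0|^{-t/(t+1)})$ in a local coordinate. All its singularities are removable, so it is constant.

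*Location of the fibres.* As $R\to\infty$, the arguments of the outer and inner points converge, with their $\phi$-derivatives, to
$$\frac{\phi+2\pi j}{n_1}\quad(0\le j<n_1),\qquad\frac{\pi-\phi+2\pi j}{n_0}\quad(0\le j<n_0).\tag{S2.2}$$
To see this, regard $\zeta$ as a function of $\psi^{1/n_1}$ near the outer circle. By reflection, it is univalent on annuli that exhaust $\mathbb C^*$. It fixes $1$ and preserves the unit circle with its orientation. Univalent maps into $\mathbb C^*$ form a normal family, and every limit is a univalent self-map of $\mathbb C^*$ with the same normalization. The only such map is the identity. The same argument applies to $\zeta/\varrho$ as a function of $(-\psi)^{-1/n_0}$.

*Choice of the active points.* Let $S$ consist of all inner points and of $r-n_0$ outer points whose labels have sum $J$ with $2J\equiv1\pmod{n_1}$. This is possible because $n_1$ is odd, and sums of $r-n_0$ distinct labels cover every residue when $1\le r-n_0<n_1$. Number the points of $S$ first.

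Let $\Theta(\phi)$ be the sum of their arguments. By (S2.2), its limit is congruent modulo $\pi$ to
$$\frac{2\pi J-(n-r)\phi}{n_1}.$$
This has nonzero slope and belongs to $\pi\mathbb Z$ at $\phi_*=\pi/(n-r)$. For large $R$ there is therefore a point $\phi_0$, tending to $\phi_*$, with $\Theta(\phi_0)\in\pi\mathbb Z$ and $\Theta'(\phi_0)\ne0$. Use $v=\Theta(\phi)-\Theta(\phi_0)$ as the parameter.

*General position.* By (E2), a dependent set of $2r$ points in one fibre has an even number of inner points and has argument sum in $2\pi\mathbb Z$.

If $t=2$, the only $2r$-subset is the whole fibre, which has one inner point. If $t\ge3$, multiply the limiting argument sum at $\phi_*$ by $n_1$. Modulo $2\pi$, the result is
$$2r\phi_*=\frac{2\pi}{t-1}\qquad\text{or}\qquad-(n-2r)\phi_*=-\frac{\pi(t-2)}{t-1},$$
for zero or two inner points respectively. Neither lies in $2\pi\mathbb Z$. Fix $R$ large enough. Then any $2r$ points at $v=0$ are affinely independent, which proves properties 1–3.

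*Compensation under (b).* The $2r$ points of $S$ at $v=h$ and $v=-h$ have product
$$\varrho^{2n_0}e^{2i\Theta(\phi_0)}=\varrho^{2n_0}.$$
By (E2), they are dependent. With $\widehat x_j(v)=(1,x_j(v))$, write the dependence as
$$\sum_{j\le r}\Big\{a_j\frac{\widehat x_j(h)-\widehat x_j(-h)}h+b_j\widehat x_j(-h)\Big\}=0,\qquad\|(a,b)\|=1.$$
As $h\to0$, every limit point gives a nontrivial dependence among the vectors $\widehat x_j(0)$ and $\widehat x_j'(0)$. By (E1), no limiting $a_j$ vanishes. Hence $c\le|a_j|\le1$ for small $h$, where $c>0$ depends only on $r$ and $t$.

Equation (S2.1) now holds with $w_j^+=a_j$ and $w_j^-=a_j-hb_j$. If the box is signed and $\beta_+/\beta_-$ is large enough, a common rescaling puts all these coefficients in a compact subset of its interior. ∎
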